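\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand\abs[1]{\left|#1\right|}
\newcommand{\norm}[2][]{{\left\|#2\right\|}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{How many measurements does flexible sparse regularization need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed $p\in(0,1]$, minimization of $\sum|x_k|^p$ recovers all $s$-sparse vectors in $\R^N$ from about $s\log(1+N/s)$ linear measurements. Lorenz and Resmerita proposed to let the exponent depend on the coefficient. Their linear error estimate for the penalty $\sum|x_k|^{p_k}$ covers all $s$-sparse vectors only if the operator is injective. In this work we determine how far injectivity can be relaxed. For pairwise distinct exponents it cannot be relaxed unless the nonzero entries are bounded away from zero. For $s\ge2$ and nonzero entries with modulus in $[\eps,1]$, $\eps\le 1/2$, we find the minimal number of measurements for every choice of exponents in $[p_*,1]$, up to factors that depend only on $p_*>0$. If the exponents are equally spaced over an interval of length $\Delta$, the answer is the classical one with $s$ replaced by $s(1+\sqrt{\Delta\log(1/\eps)})$. If they tend to one from below with polynomially decaying increments, then $O(s\log N)$ measurements suffice for $\eps=1/N$ if and only if the penalty generates the space $\ell^1$.
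\end{abstract}

\section{Introduction}

We consider the recovery of a sparse vector $x^\dag$ from linear data by means of the flexible penalty
\[
h(x)=\sum_k\abs{x_k}^{p_k},\qquad 0<p_*\le p_k\le1 .
\]
Regularization with this F-norm was analyzed by Lorenz and Resmerita~\cite{LR}, and more general penalties and numerical schemes were treated in~\cite{GLR}. Building on~\cite{BL}, Theorem~4.5 of~\cite{LR} states that, if $\norm{Ax^\dag-y^\delta}\le\delta$, the minimizers $x_\alpha^\delta$ of
\begin{equation}\label{eq:tikh}
\tfrac12\norm{Ax-y^\delta}^2+\alpha h(x)
\end{equation}
satisfy
\begin{equation}\label{eq:rate}
\norm[1]{x_\alpha^\delta-x^\dag}\le C\big(\tfrac{\delta^2}{\alpha}+\alpha+\delta\big).
\end{equation}
The assumptions are that $x^\dag$ is a sparse $h$-minimizing solution and that $e_k$ lies in the range of $A^*$ whenever $x^\dag_k\ne0$. If the support is not known in advance, the second assumption amounts to injectivity of $A$.

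For a constant exponent much less is needed. Exact recovery of all $s$-sparse vectors in $\R^N$, $s\ge2$, is possible with a number of measurements of order $s\log(1+N/s)$, and for fixed $p$ this order is optimal, see~\cite{CS,FPRU,FR}. Null space conditions are also known for other concave penalties that treat all coefficients alike~\cite{GN,TW} and for weighted $\ell^1$-norms with given weights~\cite{MS}. These results do not cover varying exponents. The penalty $h$ is neither symmetric nor homogeneous, and it acts like a different weighted penalty at each amplitude. We are not aware of sharp bounds on the number of measurements in this case.

In this work we give such bounds for arbitrary exponents in $[p_*,1]$, for $s\ge2$ and for vectors whose nonzero entries have modulus in $[\eps,1]$. They match up to factors depending on $p_*$ (Theorem~\ref{thm:main}). With fewer measurements, every matrix fails for some such vector, even with exact data and for every $\alpha$. With enough measurements, a suitable matrix gives~\eqref{eq:rate} whenever $\delta^2\le\alpha$.

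Two consequences may be unexpected. First, although the matrix has to serve about $\log(1/\eps)$ amplitudes at once, the number of measurements grows at most like $\sqrt{\log(1/\eps)}$. Equally spaced exponents attain this growth until the number is of order $N$. Second, the condition $\ell^{p_k}=\ell^1$, which plays a central role in~\cite{LR}, has a meaning for recovery. For exponents that tend to one with polynomially decaying increments, it is equivalent to the bound $O(s\log N)$ at $\eps=1/N$.

The lower bound combines the volume argument of Foucart, Pajor, Rauhut and Ullrich~\cite{FPRU} with a rescaling under which the costs of different amplitudes add up. The upper bound uses the expander matrices of~\cite{BGIKS} as building blocks. The way in which they are coupled was suggested by the root-exponential convergence in Newman's rational approximation~\cite{Newman}, but no result on rational approximation is used.

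\section{F-norms and the number of measurements}

All vectors are real, $\norm{\cdot}$ is the Euclidean norm, and $u_S$ is the restriction of $u$ to the index set $S$, extended by zero. We call $x$ an \emph{$h$-minimizing solution} if $h(x)\le h(z)$ for all $z$ with $Az=Ax$. Without a lower bound on the entries, distinct exponents leave no room for compression.

\begin{proposition}\label{prop:distinct}
Let $\{p_k\}\subset(0,1]$ be a finite sequence of distinct numbers or a strictly increasing infinite sequence. If a linear map $A$ on $\ell^{p_k}=\{x:h(x)<\infty\}$ is not injective, then some vector with a single nonzero entry, of modulus at most one, is not an $h$-minimizing solution.
\end{proposition}

\begin{proof}
Let $Av=0$, $v\ne0$, and let $k$ have the smallest exponent in the support of $v$. The other exponents in the support are at least some $p'>p_k$. For $0<t\le1$, the vectors $x=tv_ke_k$ and $z=x-tv$ have the same image. Since $h(x)=t^{p_k}\abs{v_k}^{p_k}$ and $h(z)\le t^{p'}h(v)$, any small $t$ will do.
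\end{proof}

From now on we work in $\R^N$, with an integer $s\ge2$ and $0<\eps\le1/2$. Let $\Sigma_{s,\eps}$ be the set of vectors with at most $s$ nonzero entries, all of modulus in $[\eps,1]$. We denote by $m(s,\eps)$ the smallest number of rows of a matrix $A$ for which every $x\in\Sigma_{s,\eps}$ is the unique minimizer of $h$ on $\{z:Az=Ax\}$.

To describe this number, put
\[
r_k=\frac1{p_k},\qquad n(I)=\#\{k: r_k\in I\},\qquad \Phi(t)=s\log\Big(1+\frac ts\Big).
\]
The function $\Phi$ is increasing, concave and subadditive, with $\Phi(t)\le t$ and $\Phi(1)\ge\log2$. A \emph{partition} is a decomposition of $\R$ by finitely many cut points into \emph{cells} that contain their left endpoints. Its \emph{cost} is $\sum_I1/\abs{I}$, where unbounded cells cost nothing. We define
\begin{equation}\label{eq:Gamma}
\Gamma(T)=\max\Big\{\sum_I\Phi(n(I))\ :\ \text{partitions of cost at most }T\Big\}.
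\end{equation}
In words, each cell is charged as a separate recovery problem, and separating the exponents at resolution $\abs I$ uses $1/\abs I$ of the budget $T$. Clearly $\Phi(N)\le\Gamma(T)\le N$, and $\Gamma(T)=\Phi(N)$ for a constant exponent.

\begin{theorem}\label{thm:main}
For every $p_*\in(0,1]$ there are $c,C>0$ such that, for all $N$, all $p_1,\dots,p_N\in[p_*,1]$, all $s\ge2$ and all $0<\eps\le1/2$,
\[
c\,\Gamma\big(\log\tfrac1\eps\big)\le m(s,\eps)\le C\,\Gamma\big(\log\tfrac1\eps\big).
\]
\end{theorem}

The two inequalities follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. The case $s=1$ has to be excluded already for $p_k\equiv1$, where two measurements suffice for every $N$. Both proofs use that constant factors in $T$ do not matter.

\begin{lemma}\label{lem:growth}
For $T,T'>0$ it holds that $\Gamma(T')\le(1+T'/T)\,\Gamma(T)$.
\end{lemma}

\begin{proof}
Take a partition of cost at most $T'$, and let $\sigma(I)$ be the total cost of the cells strictly to the left of $I$. The cells with a common value of $\lfloor\sigma(I)/T\rfloor$ form a run of consecutive cells, and there are at most $1+T'/T$ runs. Without its last cell, a run costs less than $T$. Extending its first cell to $-\infty$ and its last cell to $+\infty$ therefore gives a partition of cost less than $T$. So each run contributes at most $\Gamma(T)$.
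\end{proof}

\section{Counting measurements -- the lower bound}

The lower bound needs much less than exact recovery, and it also covers the superlinear exponents of~\cite{LR}.

\begin{theorem}\label{thm:lower}
For every $p_*\in(0,1]$ there is $c>0$ with the following property. If $p_1,\dots,p_N\in[p_*,2]$ and $\rank A<c\,\Gamma(\log\frac1\eps)$, then there are $x^\dag\in\Sigma_{s,\eps}$ and $z\in\R^N$ with
\[
Az=Ax^\dag,\qquad h(z)<\tfrac12h(x^\dag).
\]
For the exact data $y^\delta=Ax^\dag$ and every $\alpha>0$, each minimizer $x_\alpha$ of~\eqref{eq:tikh} then satisfies $\norm[\infty]{x_\alpha-x^\dag}\ge\eps/4$.
\end{theorem}

\begin{proof}
We begin with the last assertion. Minimality gives $h(x_\alpha)\le h(z)<\frac12h(x^\dag)$. Hence some $k$ has $\abs{(x_\alpha)_k}^{p_k}<\frac12|x^\dag_k|^{p_k}$, and the error in this entry is at least $(1-2^{-1/2})\eps\ge\eps/4$.

For the first assertion, we assume that
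\begin{equation}\label{eq:hyp}
h(z)\ge\tfrac12h(x)\quad\text{whenever }x\in\Sigma_{s,\eps}\text{ and }Az=Ax,
\end{equation}
and bound the rank from below. We will use $\abs{\xi+\xi'}^{p_k}\le2\abs\xi^{p_k}+2\abs{\xi'}^{p_k}$. Put
\[
K=\frac{2\log17}{p_*},\qquad T=\frac{p_*\log(1/\eps)}{K+1/p_*}.
\]

\emph{Step 1: separated groups.} Take a partition attaining $\Gamma(T)$. Keep the even or the odd cells, whichever contribute more, and discard those that contain no $r_k$. We obtain cells $I_1,\dots,I_J$, ordered from left to right, and nonempty sets $G_j=\{k:r_k\in I_j\}$ with $\sum_j\Phi(\#G_j)\ge\Gamma(T)/2$.

Let $g_j$ be the length and $b_j$ the midpoint of the gap between $I_j$ and $I_{j+1}$. Each gap contains a cell of the partition and lies between two of the $r_k$. Thus $\sum_j1/g_j\le T$ and $g_j\le1/p_*$, which implies
\begin{equation}\label{eq:J}
\log J\le J-1\le T/p_* .
\end{equation}

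\emph{Step 2: a common rescaling.} Define
\[
t_j=\sum_{l<j}\frac K{g_l}\in[0,KT],\qquad
a_j(r)=\sum_{l<j}\frac K{g_l}(r-b_l),\qquad
a(r)=\sum_{l<J}\frac K{g_l}(r-b_l)_+ .
\]
The function $a_j$ is affine with slope $t_j$, and
\[
a(r)-a_j(r)=\sum_{l<j}\frac K{g_l}(b_l-r)_++\sum_{j\le l<J}\frac K{g_l}(r-b_l)_+ .
\]
This difference vanishes on $I_j$, and each gap lying entirely between $r$ and $I_j$ contributes at least $K/2$ to it. Therefore the numbers
\[
\omega_{jk}=\exp\big(-p_k(a(r_k)-a_j(r_k))\big)
\]
equal one for $k\in G_j$, and $\omega_{jk}\le17^{-n}$ if $n$ gaps lie between $r_k$ and $I_j$. For fixed $k$, each value of $n$ occurs for at most two $j$, and $n=\abs{i-j}$ if $k\in G_i$. It follows that
\begin{equation}\label{eq:omega}
\sum_j\omega_{jk}\le3\quad\text{for all }k,\qquad
\sum_{j\ne i}\omega_{jk}\le\frac18\quad\text{for }k\in G_i .
\end{equation}
Let $W$ be the diagonal matrix with entries $e^{-a(r_k)}$. Since $p_kr_k=1$, we have
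\begin{equation}\label{eq:scale}
h\big(e^{a_j(0)}Wz\big)=e^{-t_j}\sum_k\omega_{jk}\abs{z_k}^{p_k}\qquad\text{for all }z\in\R^N .
\end{equation}

Now fix numbers $\lambda_j\in[1/J,1]$. We call $u$ \emph{admissible} if it is supported in $\bigcup_jG_j$ and has at most $s$ nonzero entries in each $G_j$, these being of the form $u_k=\pm\lambda_j^{r_k}$. We claim that
\begin{equation}\label{eq:key}
u\text{ admissible and }AWz=AWu\quad\Longrightarrow\quad h(z)\ge h(u)/24 .
\end{equation}
The nonzero entries of $x=e^{a_j(0)}Wu_{G_j}$ have modulus $(\lambda_je^{-t_j})^{r_k}$. By~\eqref{eq:J} we have $0\le t_j+\log(1/\lambda_j)\le p_*\log(1/\eps)$, so $x\in\Sigma_{s,\eps}$. The vector $e^{a_j(0)}W(z-u+u_{G_j})$ has the same image under $A$ as $x$. Hence~\eqref{eq:hyp} and~\eqref{eq:scale} give
\[
\tfrac12h(u_{G_j})\le2\sum_k\omega_{jk}\abs{z_k}^{p_k}+2\sum_{k\notin G_j}\omega_{jk}\abs{u_k}^{p_k}.
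\]
Summing over $j$ and using~\eqref{eq:omega} yields $\frac12h(u)\le6h(z)+\frac14h(u)$, which is~\eqref{eq:key}.

\emph{Step 3: a packing.} Let $s_j=\min\{\#G_j,\lfloor s/2\rfloor\}$ and $\nu_j=\lfloor\#G_j/s_j\rfloor$. In $G_j$ we choose $s_j$ disjoint \emph{slots} of $\nu_j$ indices each and give them the weight $w_j=\log(1+\nu_j)$. Put
\[
\Lambda=\sum_js_jw_j,\qquad w=\max_jw_j,\qquad H=\frac\Lambda w,\qquad \lambda_j=\max\Big\{\frac{w_j}w,\frac1J\Big\}.
\]
If $\#G_j\le\lfloor s/2\rfloor$, then $s_jw_j=\#G_j\log2$. Otherwise $s_j\ge s/3$ and $\nu_j\ge\#G_j/s$. In both cases $s_jw_j\ge\Phi(\#G_j)/3$, so that
\begin{equation}\label{eq:Lambda}
\Lambda\ge\Gamma(T)/6 .
\end{equation}
The largest group maximizes both $s_j$ and $w_j$. Hence $s_j\le H$ for all $j$, and $\sum_js_j\lambda_j\le2H$.

Let $\mathcal U$ consist of the vectors that vanish outside the slots and have at most one nonzero entry per slot, equal to $\lambda_j^{r_k}$ for $k\in G_j$. Then $\#\mathcal U=e^\Lambda$ and $h\le2H$ on $\mathcal U$. For $u,u'\in\mathcal U$ let $d(u,u')$ be the total weight of the slots on which they differ. The vector $u-u'$ is admissible, and $h(u-u')\ge d(u,u')/w$. For fixed $u$,
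\[
\sum_{u'\in\mathcal U}e^{-2d(u,u')}=\prod_j\Big(1+\frac{\nu_j}{(1+\nu_j)^2}\Big)^{s_j}\le\Big(\frac54\Big)^{\sum_js_j}\le e^{\Lambda/3},
\]
because $5/4\le2^{1/3}$ and $w_j\ge\log2$. So at most $e^{5\Lambda/6}$ vectors $u'$ satisfy $d(u,u')\le\Lambda/4$. The greedy selection of Gilbert and Varshamov gives $\mathcal C\subset\mathcal U$ with $\#\mathcal C\ge e^{\Lambda/6}$ and $h(u-u')>H/4$ for distinct $u,u'\in\mathcal C$.

\emph{Step 4: volumes.} We finish as in~\cite[Lemma 2.4]{FPRU}. The set
\[
B=AW\{z:h(z)\le H/384\}
\]
is a compact neighborhood of zero in the range of $A$. The translates $AWu+B$, $u\in\mathcal C$, are disjoint. Indeed, a common point of two of them would give $AW(u-u')=AWz$ with $h(z)\le H/96$, contradicting~\eqref{eq:key}. All of them lie in $AW\{h\le5H\}$. This set is contained in $1920^{1/p_*}B$, since $h(\theta z)\le\theta^{p_*}h(z)$ for $0\le\theta\le1$. Comparing volumes in the range of $A$, we obtain
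\[
\frac\Lambda6\le\frac{\log1920}{p_*}\,\rank A .
\]
The assertion follows from~\eqref{eq:Lambda} and Lemma~\ref{lem:growth}.
\end{proof}

\section{Counting measurements -- the upper bound}

We now construct a matrix whose kernel is well spread with respect to all the weights $e^{tr_k}$, $0\le t\le T$. Stacking one standard matrix for each integer $t$ would use about $(1+T)\,\Phi(N)$ rows. To do better, we need the following known result and a regular covering of the $r_k$.

\begin{proposition}[\cite{BGIKS}, \cite{FR}]\label{prop:expander}
For $0<\eta\le1/2$ there is $C_0=C_0(\eta)\ge3$ such that, for all integers $n\ge1$ and $P\ge C_0\Phi(n)$, there is $E\in\R^{P\times n}$ with columns of $\ell^1$-norm one and
\[
\norm[1]{u_S}\le2\norm[1]{Eu}+\eta\norm[1]{u}\qquad\text{for all }u\in\R^n,\ \#S\le s .
\]
\end{proposition}

For $n\le4s$ this holds with the identity matrix, padded by zero rows. For $n>4s$ one pads the normalized adjacency matrix $E$ of a $(2s,\theta)$-expander with $\theta=\eta/4$. Such an expander exists with $O(\theta^{-2}s\log(n/s))$ right vertices by~\cite[Proposition 6]{BGIKS}. It satisfies $(1-2\theta)\norm[1]{u_S}\le\norm[1]{Eu}+2\theta\norm[1]{u}$, see the proof of~\cite[Lemma 16]{BGIKS} or~\cite[Theorem 13.11]{FR}.

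\begin{lemma}\label{lem:cover}
Let $T>0$ and $\mu=4\Gamma(T)/T$. There are adjacent intervals $I_j=[c_j,c_{j+1})$, $j=1,\dots,J$, which cover all $r_k$ and whose lengths $\ell_j$ satisfy
\[
\ell_j\,\Phi(n(I_j))\le\mu,\qquad\sum_j\frac1{\ell_j}\le36T,\qquad\frac45\le\frac{\ell_{j+1}}{\ell_j}\le\frac54 .
\]
\end{lemma}

\begin{proof}
We first group the $r_k$ into blocks. Let $a_1=\min_kr_k$. Given $a_i$, let $b_i\ge a_i$ be the largest of the $r_k$ for which $(b_i-a_i)\Phi(n([a_i,b_i]))\le\mu$, and let $a_{i+1}$ be the next larger of the $r_k$, if there is one. The $i$-th block consists of the $r_k$ in $[a_i,b_i]$. Put $\Phi_i=\Phi(n([a_i,b_i]))$ and $F=\sum_i\Phi_i$. Maximality of $b_i$ and subadditivity give
\begin{equation}\label{eq:greedy}
(a_{i+1}-a_i)(\Phi_i+\Phi_{i+1})>\mu .
\end{equation}
So the partition with cut points $a_2,a_3,\dots$ costs at most $2F/\mu$. By Lemma~\ref{lem:growth},
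\[
F\le\Gamma(2F/\mu)\le\Gamma(T)+F/2 .
\]
The numbers $d_i=\mu/\Phi_i$ therefore satisfy $\sum_i1/d_i=F/\mu\le T/2$, and also $b_i-a_i\le d_i$.

The function $\psi(r)=\min_i(d_i+\abs{r-a_i})$ is $1$-Lipschitz and bounded away from zero, and $\int_\R\psi^{-2}\le\sum_i2/d_i\le T$. Set $c_1=a_1$, $\ell_j=\psi(c_j)/5$ and $c_{j+1}=c_j+\ell_j$, until all $r_k$ are covered. Then $\abs{\ell_{j+1}-\ell_j}\le\ell_j/5$, which gives the third property. The second follows from $\psi\le6\ell_j$ on $I_j$.

If $I_j$ meets the $i$-th block, then $5\ell_j\le d_i+\abs{c_j-a_i}\le2d_i+\ell_j$, that is, $\Phi_i\le\mu/(2\ell_j)$. If $I_j$ met three blocks, it would contain some $a_i$ and $a_{i+1}$, and~\eqref{eq:greedy} would fail. Hence it meets at most two, and the first property follows.
\end{proof}

The idea of the construction is as follows. The $\nu$-th row carries the weight $e^{\nu\tau r_k}$, and we think of $\nu\tau$ as time. Cut a kernel vector at a gap between the $r_k$. The measurements of its two parts cancel. After normalization, one part decays forward in time and the other backward, so their common modulus is a short pulse. We do not know when the pulse occurs, but we can suppress it by requiring that its periodization vanishes. This takes only as many rows as the pulse is long, and it decouples the two parts at all times.

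\begin{proposition}\label{prop:fold}
For $0<\rho<1$ there is $C_\rho$, depending only on $\rho$, such that for every $T>0$ there is a matrix $A_0$ with at most $C_\rho\Gamma(T)$ rows and
\[
\sum_{k\in S}e^{tr_k}\abs{v_k}\le\rho\sum_ke^{tr_k}\abs{v_k}\qquad\text{for all }v\in\ker A_0,\ 0\le t\le T,\ \#S\le s .
\]
\end{proposition}

\begin{proof}
Take the intervals of Lemma~\ref{lem:cover} and let $G_j=\{k:r_k\in I_j\}$. It suffices to treat even and odd $j$ separately and to combine the two matrices block diagonally. So let $\mathcal J$ be the set of $j$ of a given parity with $G_j\neq\emptyset$, which we may assume to be nonempty. From now on $i,j\in\mathcal J$ and $k\in\bigcup_{j\in\mathcal J}G_j$.

Put $\eta=\rho/13$, take $C_0$ from Proposition~\ref{prop:expander}, and choose $K=K(\eta)\ge24$ so large that
\begin{equation}\label{eq:kappa}
\kappa_{ij}:=6\exp\Big(-\frac K{24}\sqrt{1+\abs{i-j}}\Big)\quad\text{satisfies}\quad\sum_j\kappa_{ij}\le\eta .
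\end{equation}

\emph{Step 1: parameters.} Let $\tau=\eta/(2C_0\mu)$ and $P_j=\lceil C_0\mu/\ell_j\rceil$. Since $C_0\mu/\ell_j\ge C_0\Phi(\#G_j)>1$, we have
\begin{equation}\label{eq:P}
\eta/2\le P_j\tau\ell_j\le\eta .
\end{equation}
Proposition~\ref{prop:expander} provides a matrix $E^{(j)}$ with $P_j$ rows and columns indexed by $G_j$. For $k\in G_j$, let $(E_{\nu k})_{\nu\in\mathbb Z}$ be the $P_j$-periodic extension of its $k$-th column.

Next, define
\[
\theta_j=\sum_{l=1}^J\frac{(1+\abs{l-j})^{-3/2}}{\ell_l},\qquad
Q_j=\Big\lceil\frac{K\theta_j}\tau\Big\rceil,\qquad
D_{ij}=\sum_{l=\min(i,j)}^{\max(i,j)}\ell_l .
\]
Then $\sum_j\theta_j\le5\cdot36T$. Moreover $\theta_j\ge1/\ell_j\ge\tau$ by~\eqref{eq:P}, so $Q_j\le2K\theta_j/\tau$. The Cauchy--Schwarz inequality and~\eqref{eq:P} show that $y_{ij}:=\theta_jD_{ij}$ satisfies
\begin{equation}\label{eq:y}
y_{ij}\ge\sqrt{1+\abs{i-j}},\qquad\lceil P_j/P_i\rceil\le1+2\ell_i/\ell_j\le3y_{ij}.
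\end{equation}

We will cut at the points $b_j^-=c_j-\ell_j/3$ and $b_j^+=c_{j+1}+\ell_j/3$. They satisfy
\begin{equation}\label{eq:dist}
|r_k-b_j^\pm|\ge D_{ij}/6\qquad\text{for }k\in G_i .
\end{equation}
This is clear for $i=j$. For $i\ne j$, let $d$ be the total length of the intervals strictly between $I_i$ and $I_j$. Then $\ell_i,\ell_j\le5d/4$, so $D_{ij}\le7d/2$, while $I_i$ has distance at least $d-\ell_j/3\ge7d/12$ from $[b_j^-,b_j^+]$. In particular, $b_j^-<r_k<b_j^+$ holds exactly for $k\in G_j$.

\emph{Step 2: the matrix.} Let $L=\lceil T/\tau\rceil+\max_jP_j$. We impose the linear equations
\begin{equation}\label{eq:rows1}
\sum_kE_{\nu k}e^{\nu\tau r_k}v_k=0,\qquad\nu=0,\dots,L,
\end{equation}
and, for every $j$, every $b\in\{b_j^-,b_j^+\}$ and every residue $a$ modulo $Q_j$,
\begin{equation}\label{eq:rows2}
\sum_{\substack{0\le\nu\le L\\ \nu\equiv a\ (\mathrm{mod}\ Q_j)}}\ \sum_{k:\,r_k<b}E_{\nu k}e^{\nu\tau(r_k-b)}v_k=0 .
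\end{equation}
We have $T/\tau=8C_0\Gamma(T)/\eta\ge1$, $P_j\le36T/\tau$ and $\sum_jQ_j\le360KT/\tau$. So the number $L+1+2\sum_jQ_j$ of equations is at most a multiple of $\Gamma(T)$ that depends only on $\rho$.

\emph{Step 3: decoupling.} Let $v$ solve these equations and fix $t\in[0,T]$. Put $u_k=e^{tr_k}v_k$ and $\sigma_\nu=\nu\tau-t$. For $b\in\{b_j^-,b_j^+\}$ and $0\le\nu\le L$, equation~\eqref{eq:rows1} gives two expressions for the same number,
\begin{equation}\label{eq:X}
X_\nu^b:=\sum_{k:\,r_k<b}E_{\nu k}e^{\sigma_\nu(r_k-b)}u_k=-\sum_{k:\,r_k>b}E_{\nu k}e^{\sigma_\nu(r_k-b)}u_k .
\end{equation}
Multiplying~\eqref{eq:rows2} by $e^{tb}$, we find
\[
X_\nu^b=-\sum_{q\ne0,\ 0\le\nu+qQ_j\le L}X^b_{\nu+qQ_j}.
\]

Let $V_j\subset\{0,\dots,L\}$ consist of the $P_j$ consecutive integers starting at $\lceil t/\tau\rceil$. For $\nu\in V_j$ we have $0\le\sigma_\nu\le\eta/\ell_j\le\theta_j$. Consequently
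\[
\sigma_{\nu+qQ_j}\ge qK\theta_j\quad\text{for }q>0,\qquad
\sigma_{\nu+qQ_j}\le-\abs qK\theta_j/2\quad\text{for }q<0 .
\]
We use the first expression in~\eqref{eq:X} for $q>0$ and the second for $q<0$. Then each $k\in G_i$ occurs for only one sign of $q$, and by~\eqref{eq:dist} its exponential factor is at most $e^{-\abs qKy_{ij}/12}$. Periodicity and~\eqref{eq:y} give $\sum_{\nu\in V_j}|E_{\nu+qQ_j,k}|\le\lceil P_j/P_i\rceil\le3y_{ij}$. Since $K\ge24$ and $y_{ij}\ge1$,
\[
3y_{ij}\sum_{q\ge1}e^{-qKy_{ij}/12}\le6y_{ij}e^{-Ky_{ij}/12}\le6e^{-Ky_{ij}/24}\le\kappa_{ij}.
\]
Altogether,
\begin{equation}\label{eq:leak}
\sum_{\nu\in V_j}|X_\nu^b|\le\sum_i\kappa_{ij}\norm[1]{u_{G_i}}.
\end{equation}

\emph{Step 4: conclusion.} For $\nu\in V_j$ we have
\[
\sum_{k\in G_j}E_{\nu k}e^{\sigma_\nu(r_k-c_j)}u_k
=e^{\sigma_\nu(b_j^+-c_j)}X_\nu^{b_j^+}-e^{\sigma_\nu(b_j^--c_j)}X_\nu^{b_j^-}.
\]
The two factors on the right are at most $e^{4\eta/3}\le2$. The exponentials on the left differ from one by at most $e^\eta-1\le2\eta$. Since $V_j$ is a full period and the columns of $E^{(j)}$ have $\ell^1$-norm one, \eqref{eq:leak} yields
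\[
\|E^{(j)}u_{G_j}\|_1\le4\sum_i\kappa_{ij}\norm[1]{u_{G_i}}+2\eta\norm[1]{u_{G_j}}.
\]
By~\eqref{eq:kappa}, the sum of these terms over $j$ is at most $6\eta\norm[1]{u}$. Applying Proposition~\ref{prop:expander} in each group, we arrive at $\norm[1]{u_S}\le13\eta\norm[1]{u}=\rho\norm[1]{u}$.
\end{proof}

We can now prove the estimate~\eqref{eq:rate} without a range condition.

\begin{theorem}\label{thm:upper}
For every $p_*\in(0,1]$ there is $C>0$ with the following property. For $p_1,\dots,p_N\in[p_*,1]$ there is a matrix $A$ with at most $C\,\Gamma(\log\frac1\eps)$ rows such that:
\begin{enumerate}[\it (i)]
\item Every $x^\dag\in\Sigma_{s,\eps}$ is the unique minimizer of $h$ on $\{z:Az=Ax^\dag\}$.
\item There is $C'=C'(A,s,\eps,p_*)$ such that, whenever $x^\dag\in\Sigma_{s,\eps}$, $\norm{Ax^\dag-y^\delta}\le\delta$, $\alpha>0$ and $\delta^2\le\alpha$, all minimizers of~\eqref{eq:tikh} satisfy
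\[
\norm[1]{x_\alpha^\delta-x^\dag}\le C'\big(\tfrac{\delta^2}\alpha+\alpha+\delta\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $A_0$ from Proposition~\ref{prop:fold} with $\rho=\frac12\,8^{-1/p_*}$ and $T=\log(4/\eps)\le3\log(1/\eps)$. Let $A$ be $A_0$ with its $k$-th column multiplied by $4^{-r_k}$. The bound on the number of rows follows from Lemma~\ref{lem:growth}. Writing $\norm[(\lambda)]{v}=\sum_k\lambda^{1-r_k}\abs{v_k}$ and choosing $t=\log(4/\lambda)$, we get
\begin{equation}\label{eq:wnsp}
\norm[(\lambda)]{v_S}\le\rho\norm[(\lambda)]{v}\qquad\text{for }v\in\ker A,\ \eps\le\lambda\le4,\ \#S\le s .
\end{equation}

We replace $h$ by the Lipschitz minorant
\[
\tilde h(x)=\sum_k\varphi_k(x_k),\qquad\varphi_k(\xi)=\min\{\abs\xi^{p_k},\ \eps^{1-r_k}\abs\xi\}.
\]
The $\varphi_k$ are even and subadditive, and $\tilde h=h$ on $\Sigma_{s,\eps}$. From $\abs\xi^{p_k}=\abs\xi(\abs\xi^{p_k})^{1-r_k}$ one obtains
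\begin{align}
\varphi_k(\xi)&\le\lambda+\lambda^{1-r_k}\abs\xi&&\text{for all }\lambda>0,\label{eq:phi1}\\
\varphi_k(\xi)&\ge\lambda^{1-r_k}\abs\xi&&\text{if }\lambda\ge\max\{\eps,\varphi_k(\xi)\}.\label{eq:phi2}
\end{align}
We claim that
\begin{equation}\label{eq:nsp}
\tilde h(v_S)\le\tfrac14\tilde h(v)\qquad\text{for }v\in\ker A,\ \tilde h(v)\le4s,\ \#S\le s .
\end{equation}
Let $H=\tilde h(v)$ and $\lambda=\max\{\eps,H/s\}$. At most $s$ indices have $\varphi_k(v_k)>\lambda$. We apply~\eqref{eq:wnsp} to these and~\eqref{eq:phi2} to the others, and find $\norm[(\lambda)]{v}\le\rho\norm[(\lambda)]{v}+H$. Hence $\norm[(\lambda)]{v}\le2H$ and $\norm[(\lambda)]{v_S}\le2\rho H$. If $\lambda=\eps$, this proves the claim, because $\tilde h\le\norm[(\eps)]{\cdot}$. If $\lambda=H/s$, then~\eqref{eq:phi1} with $\lambda/8$ in place of $\lambda$ gives
\[
\tilde h(v_S)\le H/8+8^{1/p_*-1}\cdot2\rho H=H/4 .
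\]

Now let $x^\dag\in\Sigma_{s,\eps}$ have support $S$, and let $h(z)\le h(x^\dag)+1$. Since $h(x^\dag)\le s$, we have $\tilde h(z-x^\dag)\le3s$. Split $z-x^\dag=v+w$ with $v\in\ker A$ and $w\perp\ker A$. If $\tilde h(w)\le1$, then $\tilde h(v)\le4s$, and~\eqref{eq:nsp} gives
\[
h(z)\ge h(x^\dag)+\tilde h(v)-2\tilde h(v_S)-\tilde h(w)\ge h(x^\dag)+\tfrac12\tilde h(z-x^\dag)-\tfrac32\tilde h(w).
\]
If $\tilde h(w)>1$, then trivially $\frac12\tilde h(z-x^\dag)\le h(z)-h(x^\dag)+\frac52s\,\tilde h(w)$. As $\tilde h(w)$ is bounded by a multiple of $\norm{Aw}$, there is $M=M(A,s,\eps,p_*)$ such that in both cases
\begin{equation}\label{eq:vsc}
\tfrac12\tilde h(z-x^\dag)\le h(z)-h(x^\dag)+M\norm{A(z-x^\dag)}.
\end{equation}
This proves (i).

The step from~\eqref{eq:vsc} to (ii) is the usual one, cf.~\cite[Section 4]{FG}. With $R=\norm{Ax_\alpha^\delta-y^\delta}$, minimality gives $h(x_\alpha^\delta)-h(x^\dag)\le(\delta^2-R^2)/(2\alpha)\le1$. So~\eqref{eq:vsc} applies and yields
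\[
\tilde h(x_\alpha^\delta-x^\dag)\le\frac{\delta^2-R^2}\alpha+2M(R+\delta)\le\frac{\delta^2}\alpha+M^2\alpha+2M\delta .
\]
Finally, $\tilde h(u)\le3s$ implies $\norm[\infty]{u}\le(3s)^{1/p_*}$. Since $\varphi_k(\xi)\ge\min\{\abs\xi,1\}$, it also implies $\norm[1]{u}\le(3s)^{1/p_*}\tilde h(u)$.
\end{proof}

\section{Choosing the exponents -- the price of flexibility}

We evaluate~\eqref{eq:Gamma} for two natural families, beginning with exponents that are spread over an interval.

\begin{theorem}\label{thm:sqrt}
Let $p_1,\dots,p_N\in[p_*,1]$, $\Delta=\max_kp_k-\min_kp_k$ and
\[
\hat s=s\Big(1+\sqrt{\Delta\log(1/\eps)}\Big).
\]
Then $m(s,\eps)\le C\hat s\log(1+N/\hat s)$. If the $p_k$ are equally spaced, then also $m(s,\eps)\ge c\,\hat s\log(1+N/\hat s)$. The constants $c,C>0$ depend only on $p_*$.
\end{theorem}

\begin{proof}
Put $T=\log(1/\eps)$ and $\kappa=\hat s/s$. By Theorem~\ref{thm:main}, we have to compare $\Gamma(T)$ with $\kappa\Phi(N/\kappa)$.

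Consider a partition of cost at most $T$ in which $J$ cells contain some $r_k$. All but two of them lie in an interval of length $\Delta/p_*^2$. The Cauchy--Schwarz inequality gives $J\le2+\sqrt{\Delta T}/p_*\le2\kappa/p_*$. By concavity, the sum in~\eqref{eq:Gamma} is at most $J\Phi(N/J)\le(2/p_*)\,\kappa\Phi(N/\kappa)$.

For equally spaced exponents let $J=\lfloor\kappa\rfloor$. Divide their range into $J$ equal parts and cut at the reciprocals of the inner division points. Bounded cells occur only if $J\ge3$. There are then $J-2$ of them, each of length at least $\Delta/J$, so the cost is at most $(J-1)^2/\Delta\le T$. Each cell contains at most $\bar n=1+N/J$ of the $r_k$, and concavity gives $\Gamma(T)\ge N\Phi(\bar n)/\bar n$. If $J\le N$, this is at least $\frac J2\Phi(2N/J)$. If $J>N$, it is at least $N\Phi(2)/2\ge N/2$. In both cases it is at least $\frac14\kappa\Phi(N/\kappa)$.
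\end{proof}

\begin{remark}
Gaussian matrices are far from attaining this bound. Let the exponents be equally spaced from $p_1=1/2$ to $p_N=1$, and let $A$ be a standard Gaussian $m\times N$ matrix with $m\le N/8$ and $m<\eps^{-1/4}/12$. Choose $4m$ columns with $p_k\ge3/4$. With probability at least $1-2e^{-m/8}$, their smallest singular value is at least $\sqrt m/2$ and $\norm{Ae_1}\le2\sqrt m$, see~\cite[Chapter 9]{FR}. Then $Az=A(\eps e_1)$ for some $z$ supported on these columns with $\norm z\le4\eps$. Since $h(z)\le12m\eps^{3/4}<h(\eps e_1)$, recovery fails.
\end{remark}

Now let $\{p_k\}\subset[p_*,1]$ be an infinite sequence, and write $m_N$ and $\Gamma_N$ for the quantities belonging to its first $N$ terms. By a theorem of Nakano~\cite{Nakano}, see also~\cite[Theorem 3]{Simons} and~\cite[Theorem 3.2]{LR}, we have $\ell^{p_k}=\ell^1$ if and only if
\begin{equation}\label{eq:nakano}\tag{$*$}
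\sum_kM^{-1/(r_k-1)}<\infty\quad\text{for some }M>1,
\end{equation}
where terms with $r_k=1$ are zero.

\begin{theorem}\label{thm:nakano}
\begin{enumerate}[\it (i)]
\item If $\ell^{p_k}=\ell^1$, then there is $C$, depending only on the sequence, such that for all $N\ge2$, $s\ge2$ and $0<\eps\le1/2$,
\[
m_N(s,\eps)\le Cs\Big(\log N+\sqrt{\log N\,\log(1/\eps)}\Big).
\]
In particular, $m_N(s,1/N)\le2Cs\log N$.
\item Let $p_k\to1$ and $\abs{p_{k+1}-p_k}=O(k^{-\beta})$ for some $\beta>0$. If $m_N(2,1/N)=O(\log N)$, then $\ell^{p_k}=\ell^1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By~\eqref{eq:nakano}, at most $C_1M^{1/u}$ of the $r_k$ are larger than or equal to $1+u$, for any $u>0$. None is if $u>1/p_*$. Hence a cell $I$ with left endpoint $1+u$ satisfies
\[
\Phi(n(I))\le s\log(1+n(I))\le C_2s\,f(u),\qquad f(u)=\min\{\log N,1/u\}.
\]
In a partition of cost at most $T$, let $I_0$ be the cell containing $1$. Let $I_1,I_2,\dots$ be the cells to its right, with left endpoints $1+u_j$. The cells $I_0$ and $I_1$ contribute at most $2s\log(1+N)$. Since $f$ is nonincreasing,
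\begin{equation}\label{eq:CS}
\sum_{j\ge2}f(u_j)\le\Big(\sum_{j\ge2}\frac1{\abs{I_{j-1}}}\Big)^{1/2}\Big(\sum_{j\ge2}\abs{I_{j-1}}f(u_j)^2\Big)^{1/2}\le\Big(T\int_0^\infty f^2\Big)^{1/2}.
\end{equation}
The integral equals $2\log N$, and Theorem~\ref{thm:main} gives the assertion.

(ii) Let $s=2$. We claim that for all large $n$, for $N=n^2$ and for all integers $J\ge1$,
\begin{equation}\label{eq:claim}
\abs{r_n-r_N}\ge\frac{J^2}{\log N}\quad\Longrightarrow\quad\Gamma_N(\log N)\ge\frac\beta2J\log N .
\end{equation}
Indeed, between $r_n$ and $r_N$ there is room for $J$ adjacent cells of length $J/\log N$, whose total cost is $\log N$. The sequence $r_n,\dots,r_N$ crosses them in steps of size $O(n^{-\beta})$. So for large $n$, independently of $J$, each cell contains at least $2n^{\beta/2}$ of its terms and contributes at least $\beta\log n$.

By assumption and Theorem~\ref{thm:main}, $\Gamma_N(\log N)=O(\log N)$. Hence~\eqref{eq:claim} shows that, for some fixed $J$ and all large $n$, $\abs{r_n-r_{n^2}}\le J^2/(2\log n)$. Summing along $n,n^2,n^4,\dots$ and using $r_k\to1$, we obtain $r_n-1\le J^2/\log n$. Thus~\eqref{eq:nakano} holds with $M=e^{2J^2}$.
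\end{proof}

\begin{example}
We consider sublinear counterparts of the sequences in~\cite[Example 3.4]{LR}.
\begin{enumerate}
\item For $r_k=1+1/k$ and for $r_k=1+1/\log(k+1)$, condition~\eqref{eq:nakano} holds. So $O(s\log N)$ measurements suffice for $\eps=1/N$. By Proposition~\ref{prop:distinct}, all $N$ measurements are needed if arbitrarily small entries are allowed.
\item For $r_k=1+(\log(k+1))^{-a}$ with $0<a<1$, the number $m_N(2,1/N)$ is of the exact order $(\log N)^{(3-a)/2}$. The upper bound follows from~\eqref{eq:CS} with $f(u)=\min\{\log N,u^{-1/a}\}$, for which $\int_0^\infty f^2=O((\log N)^{2-a})$. The lower bound follows from~\eqref{eq:claim} with $J$ of order $(\log N)^{(1-a)/2}$, together with the monotonicity of $\Gamma_N(\log N)$ in $N$.
\item The condition on the increments in Theorem~\ref{thm:nakano}\,(ii) cannot be dropped. Let $r_1=2$ and $r_k=1+1/(j+1)$ for $2^{2^j}\le k<2^{2^{j+1}}$, $j\ge0$. Then~\eqref{eq:nakano} fails. However, each block lies in a single cell of any partition, so subadditivity of $\Phi$ gives $\Gamma_N(T)=O(s\log N)$ uniformly in $T$.
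\end{enumerate}
\end{example}

\section{Conclusions and remarks}

We have determined the order of the number of measurements needed by a flexible penalty with exponents in $[p_*,1]$, for uniform recovery of $s$-sparse vectors, $s\ge2$, with entries of modulus in $[\eps,1]$. This also bears on the question raised in~\cite{LR} of how to relate the exponents to prior information. If sparsity and the range of amplitudes are all that is known, then among exponents in $[p_*,1]$ a constant one is optimal up to a factor depending on $p_*$, and $\Gamma$ measures the price of any other choice.

Some limitations should be kept in mind. The matrices in Theorem~\ref{thm:upper} depend on the exponents, on $s$ and on $\eps$. They have entries of very different sizes, and we have not optimized the constant $C'$ in the error estimate. The results concern global minimizers and do not provide an algorithm for finding them. For exponents above one we have proved only the lower bound. Finally, our constants degenerate as $p_*\to0$. For a constant exponent the dependence on $p$ is known~\cite{CS,FPRU}, and it would be interesting to find a formula that remains sharp when $p_k\to0$.

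\end{document}
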